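\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{alg}{Algorithm}
\newtheorem{as}{Assumption}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\Ez}{\mathcal{E}_{\mathbf z}}
\newcommand{\ow}{\overline{w}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Spikes and the Limits of Benign Overfitting for Multiple Passes SGM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the stochastic gradient method can make enough passes to fit the label noise and still be consistent. We first show that, for every kernel and every input distribution, such benign overfitting has only one mechanism. At a training point, a consistent kernel expansion differs from its target by the coefficient of that point times a spike height that does not depend on the labels. For the logistic loss this gives an all-or-nothing law: if the method is consistent over an arbitrarily small final fraction of its run, then almost every training point is either predicted as if it were new or fitted with vanishing loss. Hence, on any single noisy problem whose effective dimension is at most proportional to the sample size, consistency is equivalent to the absence of overfitting. The analogous statement for least squares is false. We also determine the number of passes at which consistency is first lost, and give related results for the hinge loss and for robust regression.
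\end{abstract}

\section{Introduction}

When the stochastic gradient method (SGM) is run without a penalty, the number of passes over the data decides how much of the noise is fitted. Lin, Camoriano and Rosasco \cite{lcr} made this precise for convex Lipschitz losses and linearly parameterized functions. They proved that, under a standard condition on the step-sizes, SGM on $m$ examples is consistent if the step-sizes sum to $o(m)$. Later work gave sharper, capacity dependent bounds, for least squares \cite{prb} and for general convex losses \cite{lht}.

These results say that stopping early is sufficient. They do not say whether, on the problem at hand, it is needed. For least squares it sometimes is not, since an estimator can fit the noise and still be consistent \cite{bllt,haas}. In the known examples of this \emph{benign overfitting}, the estimator is a simple function plus narrow spikes at the training points \cite{bmr}. The negative results closest to ours rest on a specific model, such as Sobolev kernels \cite{rz,buchholz,haas}, nearly orthogonal features \cite{shamir}, or Gaussian features \cite{wbty}.

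In this paper we study the question with no model for the features. Our first result is that spikes are the only mechanism. For any kernel and any input distribution, if a kernel expansion $f$ with suitably normalized coefficients $\alpha_i$ converges to $f^*$ at new points, then at the training points
\begin{equation}\label{informal}
f(x_i)\approx f^*(x_i)+\gamma(x_i)\,\alpha_i ,
\end{equation}
where $\gamma$ is an explicit function computed from unlabeled data.

For a consistent run of SGM, relation \eqref{informal} decouples the iteration into one differential equation for each training point, subject to a global balance condition. For the square loss the balance holds automatically. For the logistic loss we show that it fails unless every spike height is zero or infinite. Thus a consistent run cannot fit a positive fraction of the labels partially, whatever the kernel, the dimension and the number of passes. This is a statement about each individual distribution, not about a worst case. Under a mild condition on the features, it shows that consistency is first lost exactly when the effective dimension becomes proportional to $m$.

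Section \ref{sec:setting} describes the setting. Section \ref{sec:theory} states and discusses the results, and Section \ref{sec:examples} gives two examples that delimit them. The proofs are in the appendices.

{\bf Notation.} We write $[m]=\{1,\dots,m\}$. A sequence of random variables is $O_P(1)$ if it is bounded in probability, and $o_P(1)$ if it tends to zero in probability. Limits are taken as $m\to\infty$, and all results also hold along subsequences.

\section{Learning with SGM}\label{sec:setting}

\paragraph{Learning Setting.}
Let $\rho$ be a distribution on $X\times Y$, with $Y\subset\mR$ compact. Let ${\bf z}=\{z_i=(x_i,y_i)\}_{i=1}^m$ be an i.i.d.\ sample from $\rho$, and let $(x,y)$ denote a new, independent draw. Given a measurable feature map $\Phi$ from $X$ to a separable Hilbert space $\mcF$, and a loss $V$, we set
\[
f_w(x)=\la w,\Phi(x)\ra,\qquad \mcE(f)=\int V(y,f(x))\,d\rho,\qquad \Ez(w)=\frac1m\sum_{i=1}^mV(y_i,f_w(x_i)).
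\]
The space $X$, the distribution, the feature map and the step-sizes may all change with $m$. This includes growing dimension and shrinking bandwidths. The set $Y$, the loss, and the constants $\kappa$ and $B$ below are fixed.

Let $\Sigma=\mE[\Phi(x)\otimes\Phi(x)]$ and $K=(\la\Phi(x_i),\Phi(x_j)\ra)_{i,j\in[m]}$. For $\lambda>0$ define
\[
\mcN_x(\lambda)=\la\Phi(x),(\Sigma+\lambda I)^{-1}\Phi(x)\ra,\quad
\mcN(\lambda)=\mE\,\mcN_x(\lambda),\quad
H=K(K+\lambda mI)^{-1},\quad d_m=\frac{\mE\tr H}{m}.
\]
Here $\mcN(\lambda)$ is the effective dimension \cite{zhang}, and $d_m$ is the number of degrees of freedom per example.

\paragraph{Stochastic Gradient Method.}
We consider the iteration of \cite{lcr}. The symbol $V'_-$ denotes the left derivative in the second argument.

\begin{alg}\label{alg}
Let $j_1,\dots,j_T$ be independent and uniform on $[m]$, and let $\eta_t>0$ be deterministic. Starting from $w_1=0$, set
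\[
w_{t+1}=w_t-\eta_tV'_-(y_{j_t},f_{w_t}(x_{j_t}))\Phi(x_{j_t}),\qquad
a_t=\sum_{l=1}^t\eta_l,\qquad \ow_t=\frac1{a_t}\sum_{l=1}^t\eta_lw_l .
\]
\end{alg}

In statements about SGM we always take $\lambda=1/a_T$.

\begin{as}\label{as:basic}
The loss is continuous and nonnegative, and it is convex and $1$-Lipschitz in its second argument. Moreover $\|\Phi\|\le\kappa$ on $X$, and $(1+\sum_{t=1}^T\eta_t^2)/a_T\to0$.
\end{as}

The last requirement is Condition (B) of \cite[Theorem 1]{lcr}. We do not assume their Condition (A), which is $a_T/m\to0$.

\begin{as}\label{as:approx}
The conditional risk $a\mapsto\mE[V(y,a)\mid x]$ has a unique minimizer $f_\rho(x)$, and $|f_\rho|\le B$. There are deterministic $w^\circ\in\mcF$ with $\lambda\|w^\circ\|^2\to0$ and $\mE|f_{w^\circ}(x)-f_\rho(x)|\to0$.
\end{as}

This says that the approximation error vanishes. If $\rho$ and $\Phi$ are fixed and $\lambda\to0$, its second part holds whenever $f_\rho$ is in the $L^1$ closure of the functions $f_w$.

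\paragraph{Consistency.}
An estimator $\hat w$ is \emph{consistent} if $f_{\hat w}(x)-f_\rho(x)=o_P(1)$. For the losses and distributions in Theorems \ref{thm:law}--\ref{thm:other}, a vanishing excess risk implies consistency, so our negative results apply to the excess risk. Conversely, consistency implies a vanishing excess risk after clipping to $[-B,B]$.

For $s\in(0,1]$ let $t(s)$ be the first $t$ with $a_t\ge sa_T$. Given $\theta\in[0,1)$, we say that SGM is \emph{consistent on $(\theta,1]$} if $\ow_{t(s)}$ is consistent for each fixed $s\in(\theta,1]$. With a constant step-size and $\theta=0.99$, for example, this concerns only the last one percent of the passes.

\section{Overfitting Properties of SGM}\label{sec:theory}

Subsection \ref{sub:spikes} describes how a consistent estimator can overfit. Subsection \ref{sub:logistic} draws the consequences for the logistic loss, and Subsection \ref{sub:other} for other losses.

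\subsection{Spikes}\label{sub:spikes}

The first result concerns general estimators and needs neither assumption. Let $\hat w\in\mcF$ and $\alpha\in\mR^m$ be functions of ${\bf z}$ and of independent randomness. Let $\iota$ be an independent uniform index in $[m]$. Given any sequence $\lambda=\lambda_m>0$, we call $\hat w$ a \emph{kernel expansion at scale $\lambda$}, with coefficients $\alpha$, if
\begin{equation}\label{expansion}
\lambda\Big\|\hat w-\frac1{\lambda m}\sum_{i=1}^m\alpha_i\Phi(x_i)\Big\|^2=o_P(1),\qquad
\lambda\|\hat w\|^2=O_P(1),\qquad \alpha_\iota=O_P(1).
\end{equation}
Examples are the Tikhonov estimator, which minimizes $\Ez(w)+\frac\lambda2\|w\|^2$, for a Lipschitz or square loss, and the averages of SGM (Lemma \ref{lem:energy}).

Draw $km$ further independent inputs $\tilde x_l$, where $k$ is an integer. The \emph{spike height} is
\begin{equation}\label{gamma}
\gamma(x)=\Big\la\Phi(x),\Big(\lambda mI+\sum_{l=1}^{km}\Phi(\tilde x_l)\otimes\Phi(\tilde x_l)\Big)^{-1}\Phi(x)\Big\ra .
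\end{equation}
It measures the part of $\Phi(x)$ that a sample $k$ times larger than the training set fails to explain.

\begin{thm}\label{thm:spikes}
Let $\hat w$ be a kernel expansion at scale $\lambda$. Suppose that $\mP(|f_{\hat w}(x)-f^*(x)|>\epsilon_m)\le\epsilon_m$ for some deterministic functions $f^*=f^*_m$ and positive numbers $\epsilon_m\to0$. Let $k=k_m\to\infty$, with $k^4\epsilon_m\le1$ for large $m$. Then:

(i) for every $M>0$,
\[
\big(f_{\hat w}(x_\iota)-f^*(x_\iota)-\gamma(x_\iota)\alpha_\iota\big)\,\one\{\gamma(x_\iota)\le M\}=o_P(1);
\]

(ii) for every $\epsilon>0$, $\ \lim_{M\to\infty}\limsup_{m}\mP(|\alpha_\iota|>\epsilon,\ \gamma(x_\iota)>M)=0$.
\end{thm}

Thus a consistent expansion behaves as if the kernel had a purely diagonal component, of size $\lambda m\gamma(x)$, and as if only that component overfitted. For polynomially decaying spectra there is no such component.

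\begin{corollary}\label{cor:poly}
In Theorem \ref{thm:spikes}, suppose that $\mcN(\lambda')\le C(\lambda')^{-p}$ for all $\lambda'>0$ and that $\lambda\ge cm^{-1/p}$, for fixed $p\in(0,1)$ and $c,C>0$. Then $f_{\hat w}(x_\iota)-f^*(x_\iota)=o_P(1)$.
\end{corollary}

This is a counterpart of the inconsistency results for Sobolev spaces in \cite{rz,buchholz,haas}. It uses no property of the input space or of the eigenfunctions.

\subsection{The Logistic Loss}\label{sub:logistic}

Let $Y=\{-1,1\}$ and $V(y,a)=\log(1+e^{-ya})$. Then $f_\rho$ is the log-odds, and consistency means that the conditional probabilities are learned. We exclude fair coin labels, for which $f_\rho=0$ and pure spikes are consistent.

\begin{as}\label{as:bias}
$\lim_{\epsilon\to0}\limsup_m\mP(|f_\rho(x)|\le\epsilon)=0$.
\end{as}

For a fixed distribution this says that $\rho(1|x)\ne1/2$ almost surely. The next theorem is our main result on SGM. It places no condition on the spectrum, and no upper bound on the number of passes.

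\begin{thm}[All or nothing]\label{thm:law}
Let $V$ be the logistic loss, and let Assumptions \ref{as:basic}, \ref{as:approx} and \ref{as:bias} hold. If SGM is consistent on $(\theta,1]$ for some $\theta<1$, then $f=f_{\ow_T}$ satisfies, for every $\epsilon>0$,
\begin{equation}\label{law}
\frac1m\,\mE\,\#\Big\{i\in[m]:\ |f(x_i)-f_\rho(x_i)|>\epsilon\ \text{ and }\ V(y_i,f(x_i))>\epsilon\Big\}\to0 .
\end{equation}
The same conclusion holds for the Tikhonov estimator with any parameters $\lambda=\lambda_m$, if it is consistent and Assumptions \ref{as:approx} and \ref{as:bias} hold.
\end{thm}

So the only way to overfit benignly is to memorize some points completely. Section \ref{sec:examples} shows that this can happen. However, it requires an effective dimension much larger than $m$.

\begin{thm}\label{thm:equiv}
Let $V$ be the logistic loss, let Assumptions \ref{as:basic}, \ref{as:approx} and \ref{as:bias} hold, and let $\mcN(1/a_T)=O(m)$. The following are equivalent.

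(a) SGM is consistent on $(\theta,1]$ for some $\theta<1$.

(b) SGM is consistent on $(0,1]$.

(c) SGM does not overfit, that is, $\mE\,\Ez(\ow_T)-\mcE(f_\rho)\to0$.

(d) $d_m\to0$.

\noindent The implication (d)$\Rightarrow$(b) does not need the bound on $\mcN$.
\end{thm}

Condition (d) does not involve the labels. For given inputs and features, SGM is therefore consistent either for all admissible label distributions or for none.

To express the threshold through the spectrum, we assume that the effective dimension is not carried by rare inputs.

\begin{as}\label{as:spread}
There is $c>0$ such that $\mP(\mcN_x(\lambda')\ge c\,\mcN(\lambda'))\ge c$ for all $\lambda'>0$.
\end{as}

This holds for dot-product kernels with uniform inputs on a sphere, since $\mcN_x$ is then constant. By the Paley--Zygmund inequality, it also holds if the normalized eigenfunctions have uniformly bounded fourth moments.

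\begin{corollary}\label{cor:onset}
Let $V$ be the logistic loss, let $\rho$ and $\Phi$ be fixed, and let $\eta_t=1/\sqrt m$ or $\eta_t=1/\sqrt t$. Let Assumptions \ref{as:basic}--\ref{as:spread} hold. Then $\ow_{t^*}$ is consistent for every deterministic stopping rule $t^*\le T$ with $a_{t^*}\to\infty$ if and only if $\mcN(1/a_T)=o(m)$.
\end{corollary}

Suppose for instance that the eigenvalues of $\Sigma$ are of order $j^{-\beta}$, with $\beta>1$. With the step-size $1/\sqrt m$, consistency is first lost at order $m^{\beta-1/2}$ passes. With the step-size $1/\sqrt t$, it is first lost at order $m^{2\beta-1}$ passes. Condition (A) allows $o(m^{1/2})$ and $o(m)$ passes, respectively. The corollary applies equally to eigenvalues of order $1/(j\log^2j)$, for which least squares with Gaussian features can interpolate benignly \cite{bllt}.

\subsection{Other Loss Functions}\label{sub:other}

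For other losses the obstruction already appears when the labels are independent of the inputs. The function $f_\rho$ is then a constant.

\begin{thm}\label{thm:other}
Let Assumption \ref{as:basic} hold and let $\mcN(1/a_T)=O(m)$. Suppose that the constant function $1$ can be approximated as in Assumption \ref{as:approx}. Let $y$ be independent of $x$, with a law that does not depend on $m$.

(i) Let $V$ be the hinge loss and $q=\mP(y=1)$. Then SGM is consistent on $(0,1]$ for every $q\in(1/2,1)$ if and only if $d_m\to0$.

(ii) Let $V(y,\cdot)$ be twice continuously differentiable, with $V''$ uniformly bounded. Suppose that $\mE V(y,\cdot)$ has a unique minimizer $b\neq0$, and that $\mE[V'(y,b)V''(y,b)]\ne0$. If SGM is consistent on $(0,1]$, then it does not overfit.
\end{thm}

Consider in (ii) a regression loss $\ell(a-y)$, with $\ell$ strictly convex and minimal at $0$. Let $b-y$ take two values $t_-<0<t_+$, weighted so that $\mE\ell'(b-y)=0$. Then $\mE[V'V'']$ is a nonzero multiple of $\ell''(t_+)-\ell''(t_-)$. This vanishes for all such pairs only if $\ell$ is quadratic. So each smooth robust loss of this type has a noise law under which (ii) rules out benign overfitting.

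\subsection{Discussion and Proof Sketch}

For Gaussian designs and designs with independent coordinates, leave-one-out arguments relate the prediction at a training point to the prediction made without that point \cite{elkaroui,sc}. For Gaussian designs, overfitting is known to replace the loss by its Moreau envelope \cite{zkss}, and to make logistic regression overconfident \cite{sc,bmwx}. Closest in spirit to our work, Shamir \cite{shamir} assumes features made of a part of fixed dimension and a nearly orthogonal part. He shows that interpolation is then generally inconsistent for regression losses other than the square loss. Theorem \ref{thm:spikes} shows that a structure of this kind need not be assumed, because consistency forces it. For Gaussian logistic regression, Wu et al.\ \cite{wbty} prove that suitably stopped gradient descent is consistent, and that its risk diverges as $T\to\infty$ at fixed $m$. We locate the transition, for bounded features.

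The proof of Theorem \ref{thm:spikes} projects out of each feature what the $km$ extra inputs explain. The residual of a typical training point is then almost orthogonal to the residuals of all the others, by a rank count. The idea of removing correlations by conditioning on extra random observations comes from the pinning lemma of \cite{montanari}. It follows that the error in \eqref{informal} lies near a small family of low-dimensional subspaces. A classical symmetrization argument transfers its smallness from new points to training points.

For SGM we rescale time to $[0,1]$ and follow the coefficient $\alpha(s)$ of a typical point, with label $y$, target $b$ and spike height $\gamma$. While the method is consistent, the limit satisfies
\begin{equation}\label{sketch}
\dot\alpha=-V'(y,b+\gamma\alpha),\qquad \mE[b\,\alpha(s)]=0 .
\end{equation}
The second equation holds because $f_\rho$ is cheap to represent. For the square loss, it follows from the first equation and $\alpha(0)=0$. For the logistic loss, a spike weakens the gradient of the rarer label faster than that of the more common one, and the balance breaks. An analytic continuation in time shows that it cannot hold even on a short interval.

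Our results have the following limits. They give no rates. They concern the surrogate loss, and do not exclude benign overfitting of the misclassification error. For SGM they need an interval of stopping times, and for Theorem \ref{thm:other} the whole run. Finally, they do not decide which runs that memorize points are consistent.

\section{Two Examples}\label{sec:examples}

Let ${\bf e}_0,{\bf e}_1,\dots$ be orthonormal. On $X=\{0,1,\dots,m^3\}$ set $\Phi(0)={\bf e}_0$, and $\Phi(x)={\bf e}_0+{\bf e}_x$ for $x\ne0$. Let $y=\pm1$ be independent of $x$, with $\mP(y=1)=q\in(1/2,1)$. In both examples, the nonzero points among $x,x_1,\dots,x_m$ are distinct with probability tending to one.

\paragraph{Partial Fitting with the Square Loss.}
Let $x$ be uniform on $[m^3]$, and consider the Tikhonov estimator with loss $\frac12(y-a)^2$ and $\lambda=1/m$. Then $\mcN(\lambda)\le2m$, and $K=I+\one\one^\top$ with high probability. The prediction at a new point is $\sum_iy_i/(m+2)$, which tends to $\mE y$. The prediction at $x_i$ is $(y_i+\mE y)/2+o_P(1)$. So the estimator is consistent and fits every label halfway. By Theorem \ref{thm:law}, no choice of features can reproduce this with the logistic loss.

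\paragraph{Memorization with the Logistic Loss.}
Now give $0$ mass $1/2$, spread the rest uniformly, and run SGM under Assumption \ref{as:basic} with $a_T/m\to\infty$. Let $b=\log\frac q{1-q}$ and $L>0$. Compare the iterates with $b{\bf e}_0+L\sum_{x_i\ne0}y_i{\bf e}_{x_i}$, omitting the sum if the nonzero $x_i$ are not distinct. This vector has squared norm $o(a_T)$. By \eqref{VI} below, and letting $L\to\infty$, we get $\limsup\mE\,\Ez(\ow_{t(s)})\le\mcE(f_\rho)/2$ for each $s\in(0,1]$.

The points at $0$ alone contribute at least $\mcE(f_\rho)/2-o_P(1)$. Hence the prediction at $0$ tends to $b$, and the average loss of the other points tends to zero. With high probability a new point receives the prediction at $0$. So SGM is consistent on $(0,1]$ and memorizes half of the sample. Both alternatives of Theorem \ref{thm:law} therefore occur, and the bound on $\mcN$ in Theorem \ref{thm:equiv} cannot be dropped.

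\appendix
\section*{\Large Appendices: Proofs}

\section{Basic Lemmas}

We first collect standard facts on leverage. Let $\gamma_{\Lambda,n}(x)$ be defined as in \eqref{gamma}, with $\Lambda>0$ in place of $\lambda m$ and with $n$ extra inputs.

\begin{lemma}\label{lem:lev}
Let $K'$ be the Gram matrix of $x,\tilde x_1,\dots,\tilde x_n$. Then
\begin{equation}\label{lev}
\gamma_{\Lambda,n}(x)=\min_{c\in\mR^n}\Big\{\frac1\Lambda\Big\|\Phi(x)-\sum_lc_l\Phi(\tilde x_l)\Big\|^2+\|c\|^2\Big\},\qquad
\frac{\gamma_{\Lambda,n}(x)}{1+\gamma_{\Lambda,n}(x)}=[K'(K'+\Lambda I)^{-1}]_{11}.
\end{equation}
Moreover,
\begin{equation}\label{levbounds}
\mE\frac{\mcN_x(\lambda)}{m+\mcN_x(\lambda)}\le d_m\le\frac{\mcN(\lambda)}m,\qquad
\mE\frac{\gamma(x)}{1+\gamma(x)}\le\frac{\mcN(\lambda/k)}{km},\qquad
\mE\frac{\gamma(x)}{1+\gamma(x)/k}\le\frac{\mcN(\lambda)}m .
\end{equation}
\end{lemma}

\begin{proof}
The first identity is the value of a ridge regression problem, and the second is the Sherman--Morrison formula. By exchangeability and the concavity of $A\mapsto\tr A(A+\Lambda I)^{-1}$,
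\[
\mE\frac{\gamma_{\Lambda,n}(x)}{1+\gamma_{\Lambda,n}(x)}\le\frac{\mcN(\Lambda/(n+1))}{n+1}\le\frac{\mcN(\Lambda/n)}n .
\]
The three upper bounds follow by taking $(\Lambda,n)$ equal to $(\lambda m,m-1)$, $(\lambda m,km)$ and $(\lambda km,km)$. For the last one we also use $\gamma/k\le\gamma_{\lambda km,km}$.

For the lower bound, let $A=\lambda mI+\sum_{l<m}\Phi(\tilde x_l)\otimes\Phi(\tilde x_l)$ and $u=(\Sigma+\lambda I)^{-1}\Phi(x)$, with $\Phi(x)\neq0$. The Cauchy--Schwarz inequality gives $\mcN_x(\lambda)^2\le\gamma_{\lambda m,m-1}(x)\la u,Au\ra$. Also $\mE[\la u,Au\ra\mid x]\le m\mcN_x(\lambda)$. Hence $\mE[1/\gamma_{\lambda m,m-1}(x)\mid x]\le m/\mcN_x(\lambda)$. We conclude by Jensen's inequality for $t\mapsto1/(1+t)$.
\end{proof}

For $\delta\in(0,1/2)$, call $U\subset\mR^{2m}$ \emph{$\delta$-thin} if it lies within Euclidean distance $2\sqrt{\delta m}$ of a union of at most $e^{\delta m}$ linear subspaces, each of dimension at most $3\delta m$.

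\begin{lemma}\label{lem:hs}
Let $p_1,\dots,p_{2m}$ be vectors of a Hilbert space. The set of all $(\la h,p_i\ra)_{i\le2m}$ with $\|h\|^2\sum_i\|p_i\|^2\le\delta^2m^2$ lies within distance $\sqrt{\delta m}$ of one subspace of dimension at most $\delta m$.
\end{lemma}

\begin{proof}
Take the span of the first $\lfloor\delta m\rfloor$ left singular vectors of the map $h\mapsto(\la h,p_i\ra)_i$. The square of the next singular value is at most $\sum_i\|p_i\|^2/(\delta m)$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Fix $\delta$, and let $z_1,\dots,z_{2m}$ be i.i.d. Let $U$ be a $\delta$-thin set, determined by these points and by variables independent of them. Suppose that exchanging $z_i$ with $z_{m+i}$ exchanges the corresponding coordinates of $U$. Then, with probability tending to one,
\[
\Big|\frac1m\sum_{i=1}^m\big(\chi(u_i)-\chi(u_{m+i})\big)\Big|\le\omega(\delta)
\]
for all $u\in U$ and all monotone $1$-Lipschitz $\chi:\mR\to[0,1]$. Here $\omega(\delta)\to0$ as $\delta\to0$. For $\chi(a)=\min(|a|,1)$ the bound holds with $2\omega(\delta)$.
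\end{lemma}

\begin{proof}
Moving $u$ by $2\sqrt{\delta m}$ changes the left side by at most $3\sqrt\delta$. So let $u$ belong to one of the subspaces, say $L$. We have $\chi(u_i)=\int_0^1\one\{\chi(u_i)>t\}\,dt$, and each set $\{i:\chi(u_i)>t\}$ has the form $\{i:u_i'>0\}$ with $u'\in L+\mR\one$. For large $m$ these sets have VC dimension at most $4\delta m$. By Sauer's lemma \cite[Chapter 13]{dgl}, all the subspaces together give at most $e^{cm}$ sets, where $c=\delta+4\delta\log(e/(2\delta))$.

Exchanging each pair independently with probability $1/2$ does not change the law of the points. Condition on the points before the exchange. For a fixed set, the difference between its counts in the two halves is a sum of $m$ independent centered variables in $[-1,1]$. By Hoeffding's inequality, it exceeds $2\sqrt c\,m$ in absolute value with probability at most $2e^{-2cm}$. A union bound gives the claim with $\omega(\delta)=3\sqrt\delta+2\sqrt c$. Finally, $\min(|a|,1)$ is a sum of two admissible functions.
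\end{proof}

\section{From New Points to Training Points}

\begin{proof}[Proof of Theorem \ref{thm:spikes}]
\emph{Step 1: two more samples.} Let $z_{m+1},\dots,z_{2m}$ be a ghost sample. Let $\hat w'$ be an independent copy of $\hat w$, trained on a third sample $z_{2m+1},\dots,z_{3m}$. Set
\[
\psi=\Phi/\sqrt{\lambda m},\quad \psi_i=\psi(x_i),\quad h=\sqrt{\lambda m}\,(\hat w-\hat w'),\quad g=\la h,\psi(\cdot)\ra=f_{\hat w}-f_{\hat w'} .
\]
Put $\alpha_i=0$ for $m<i\le2m$. For $i>2m$ let $-\alpha_i$ be the coefficients of $\hat w'$. By \eqref{expansion},
\[
h=\sum_{i=1}^{3m}\alpha_i\psi_i+\xi,\qquad \|h\|^2=O_P(m),\qquad\|\xi\|^2=o_P(m).
\]
At a new point, $\mP(|g(x)|>2\epsilon_m)\le2\epsilon_m$. Since $x_\iota$ is a new point for $\hat w'$, it suffices to prove (i) with $g(x_\iota)$ in place of $f_{\hat w}(x_\iota)-f^*(x_\iota)$.

Write $(g(\tilde x_l))_{l\le km}=n+n'$, where $n$ keeps the entries of absolute value at most $2\epsilon_m$ and $n'$ keeps the others. Then $\|n\|^2\le4k\epsilon_m^2m=o(m)$. By Markov's inequality, $n'$ has at most $\sqrt{\epsilon_m}\,m$ nonzero entries with probability at least $1-2\epsilon_m^{1/4}$. The number of supports of at most this size is bounded by $(ek/\sqrt{\epsilon_m})^{\sqrt{\epsilon_m}m}=e^{o(m)}$.

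\emph{Step 2: residuals.} In $\mcF\oplus\mR^{km}$, let $W$ be the span of the vectors $(\psi(\tilde x_l),{\bf e}_l)$, where ${\bf e}_l$ is the standard basis. For $i\le2m$, let $p_i$ be the projection of $(\psi_i,0)$ onto $W^\perp$. Let $p_i'$ be its projection onto the smaller space
\[
\big(W+\operatorname{span}\{(\psi_j,0):j\in[3m],\ j\ne i\}\big)^\perp .
\]
Set $\gamma_i=\|p_i\|^2$ and $\gamma_i'=\|p_i'\|^2$, so that $\|p_i-p_i'\|^2=\gamma_i-\gamma_i'$. By \eqref{lev}, $\gamma_i=\gamma(x_i)$. Likewise, $\gamma_i'$ is the spike height of $x_i$ for the feature map $\Pi_i\Phi$, where $\Pi_i$ projects onto the orthogonal complement of $\{\psi_j:j\ne i\}$. We claim that
\begin{equation}\label{pin}
\pi_i:=\frac1{1+\gamma_i'}-\frac1{1+\gamma_i}\ge0\quad\text{satisfies}\quad\mE\,\pi_i\le\frac3k .
\end{equation}
Condition on the $x_j$ with $j\ne i$. Let $\Gamma$ and $\Gamma'$ be the Gram matrices of $\psi$ and of $\Pi_i\psi$ at the $km+1$ i.i.d.\ points $x_i,\tilde x_1,\dots,\tilde x_{km}$. The matrix $\Gamma-\Gamma'$ is positive semidefinite, of rank at most $3m$. So $(I+\Gamma')^{-1}-(I+\Gamma)^{-1}$ is positive semidefinite, of rank at most $3m$ and norm at most $1$. Its trace is thus at most $3m$. Its $km+1$ diagonal entries have the same law, and the first is $\pi_i$ by \eqref{lev}. This proves \eqref{pin}.

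\emph{Step 3: proof of (i).} The vector $(h,-n-n')$ is orthogonal to $W$. Therefore $g(x_i)=\la(h,-n-n'),p_i\ra$. The definition of $p_i'$ gives
\begin{equation}\label{coef}
\la(h-\xi,0),p_i'\ra=\gamma_i'\alpha_i .
\end{equation}
Hence, for $i\le2m$,
\[
G_i:=\frac{g(x_i)-\gamma_i'\alpha_i}{1+\gamma_i}
=\Big\la(h,-n),\frac{p_i-p_i'}{1+\gamma_i}\Big\ra
+\Big\la(\xi,-n),\frac{p_i'}{1+\gamma_i}\Big\ra
-\Big\la(0,n'),\frac{p_i}{1+\gamma_i}\Big\ra .
\]
For the first two terms we have
\begin{align*}
\|(h,-n)\|^2&=O_P(m),&\sum_{i\le 2m}\frac{\|p_i-p_i'\|^2}{(1+\gamma_i)^2}&\le\sum_{i\le 2m}\pi_i=o_P(m),\\
\|(\xi,-n)\|^2&=o_P(m),&\sum_{i\le 2m}\frac{\|p_i'\|^2}{(1+\gamma_i)^2}&\le m .
\end{align*}
Fix $\delta$. Let $U_1$ and $U_2$ be the sets of Lemma \ref{lem:hs} for these two families of vectors. Let $U_3$ be the set of values of the third term as $n'$ ranges over all vectors with at most $\sqrt{\epsilon_m}\,m$ nonzero entries. For large $m$, the set $U=U_1+U_2+U_3$ is $\delta$-thin, and it contains $G$ with probability tending to one. It depends only on the inputs, and has the symmetry required in Lemma \ref{lem:transfer}.

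At a ghost index, $|G_i|\le|g(x_i)|=o_P(1)$. Lemma \ref{lem:transfer} thus gives $\limsup\mE\min(|G_\iota|,1)\le2\omega(\delta)$. Since $\delta$ is arbitrary, $G_\iota=o_P(1)$. When $\gamma_\iota\le M$,
\[
|g(x_\iota)-\gamma_\iota\alpha_\iota|\le(1+M)|G_\iota|+(1+M)^2\pi_\iota|\alpha_\iota|=o_P(1).
\]

\emph{Step 4: proof of (ii).} By \eqref{coef}, $\alpha_i\one\{\gamma_i'>M\}=\la(h-\xi,0),p_i''\ra$, where $p_i''=p_i'/\gamma_i'$ if $\gamma_i'>M$ and $p_i''=0$ otherwise. We have $\sum_i\|p_i''\|^2\le2m/M$, and $\alpha_i=0$ at the ghost indices. Lemmas \ref{lem:hs} and \ref{lem:transfer} give
\[
\limsup_m\mE\big[\min(|\alpha_\iota|,1)\one\{\gamma_\iota'>M\}\big]\le2\omega(\delta)+\limsup_m\mP\big(\|h-\xi\|^2>\delta^2Mm/2\big).
\]
Let $M\to\infty$ and then $\delta\to0$. It remains to note that $\mP(\gamma_\iota>M+1,\ \gamma_\iota'\le M)\to0$ for each $M$, by \eqref{pin}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
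By \eqref{levbounds}, $\mE[\gamma(x)/(1+\gamma(x))]\le Cc^{-p}k^{p-1}\to0$. So $\gamma(x_\iota)=o_P(1)$, and Theorem \ref{thm:spikes}(i) applies.
\end{proof}

\section{Estimates for the Iterates}

Assumptions \ref{as:basic} and \ref{as:approx} hold in this section and the next. Let $V_0=\max_yV(y,0)$. We rescale by setting
\[
\phi_i=\sqrt{a_T}\,\Phi(x_i),\quad v_t=w_t/\sqrt{a_T},\quad v^\circ=w^\circ/\sqrt{a_T},\quad s_t=a_t/a_T,\quad s_0=0 .
\]
Thus $\|v^\circ\|\to0$. Let $v(s)=v_t$ for $s\in[s_{t-1},s_t)$, and $v(1)=v_{T+1}$. Define
\[
u_i(s)=\la v(s),\phi_i\ra,\qquad r_i(s)=-V'_-(y_i,u_i(s)),\qquad \alpha_i(s)=\int_0^sr_i .
\]
Finally, let $R(v)=\frac1m\sum_iV(y_i,\la v,\phi_i\ra)$ and $F(s)=\mE R(v(s))$.

\begin{lemma}\label{lem:energy}
Uniformly in $s\in[0,1]$,
\begin{equation}\label{rep}
\|v(s)\|^2\le2V_0+o(1),\qquad \mE\Big\|v(s)-\frac1m\sum_i\alpha_i(s)\phi_i\Big\|^2\to0 .
\end{equation}
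Uniformly in $0\le s\le s'\le1$, and over all random $\tilde v\in\mcF$ with $\mE\|\tilde v\|^2$ below a fixed constant,
\begin{align}
\mE\int_s^{s'}\frac1m\sum_ir_i\,(u_i-\la\tilde v,\phi_i\ra)&=\tfrac12\mE\|v(s')-\tilde v\|^2-\tfrac12\mE\|v(s)-\tilde v\|^2+o(1),\label{energy}\\
\int_s^{s'}F+\tfrac12\mE\|v(s')-\tilde v\|^2&\le(s'-s)\,\mE R(\tilde v)+\tfrac12\mE\|v(s)-\tilde v\|^2+o(1).\label{VI}
\end{align}
\end{lemma}

\begin{proof}
Let $\Delta^2=\kappa^2\sum_t\eta_t^2/a_T\to0$. The increment $\xi_t=v_{t+1}-v_t$ equals $\int_{s_{t-1}}^{s_t}r_{j_t}\phi_{j_t}$. Its mean, given ${\bf z}$ and $j_1,\dots,j_{t-1}$, is $\bar\xi_t=\int_{s_{t-1}}^{s_t}\frac1m\sum_ir_i\phi_i$. Both have norm at most $\kappa\eta_t/\sqrt{a_T}\le\Delta$. We have
\begin{equation}\label{square}
\|v(s_t)\|^2=\sum_{l\le t}\big(2\la v_l,\xi_l\ra+\|\xi_l\|^2\big).
\end{equation}
Convexity gives $r_iu_i\le V_0$, so \eqref{square} is at most $2V_0+\Delta^2$, as in \cite{lcr}.

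At $s=s_t$, the difference in \eqref{rep} is the martingale $\sum_{l\le t}(\xi_l-\bar\xi_l)$, whose second moment is at most $\Delta^2$. Between grid points the difference moves by at most $\Delta$. This proves \eqref{rep}.

Taking expectations in \eqref{square} gives, in the same way,
\[
\tfrac12\mE\|v(s)\|^2=\mE\int_0^s\frac1m\sum_ir_iu_i+O(\Delta).
\]
By \eqref{rep} and the Cauchy--Schwarz inequality, $\mE\la v(s),\tilde v\ra=\mE\int_0^s\frac1m\sum_ir_i\la\tilde v,\phi_i\ra+o(1)$. These two relations, at $s$ and at $s'$, yield \eqref{energy}. By convexity, the integrand in \eqref{energy} is at most $R(\tilde v)-R(v(\cdot))$. This gives \eqref{VI}.
\end{proof}

Taking $\tilde v=v^\circ$ in \eqref{VI} and using Jensen's inequality, we get, for each fixed $s\in(0,1]$,
\begin{equation}\label{train}
\mE\,\Ez(\ow_{t(s)})\le\mcE(f_\rho)+o(1).
\end{equation}

The next lemma controls fast oscillations of the iterates. Given $s$ and $\tau>0$, a bar denotes the average over $[s,s+\tau]$. Let $J(s,\tau)=\bar r_1\bar u_1-\overline{r_1u_1}$. It is nonnegative, since $r_1$ is a nonincreasing function of $u_1$.

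\begin{lemma}\label{lem:osc}
For fixed $\tau\in(0,1)$, $\ \int_0^{1-\tau}\mE J(s,\tau)\,ds\le V_0\tau+o(1)$.
\end{lemma}

\begin{proof}
As in \cite{sz}, we compare with an earlier iterate. Taking $\tilde v=v(s)$ in \eqref{VI} gives
\[
\mE\|v(s+\sigma)-v(s)\|^2\le2\int_0^\sigma\big(F(s)-F(s+\sigma')\big)\,d\sigma'+o(1).
\]
The case $s=0$ shows that $\int_0^\sigma F\le V_0\sigma+o(1)$. Since $F\ge0$, we have $\int_0^{1-\tau}(F(s)-F(s+\sigma'))\,ds\le\int_0^{\sigma'}F$. Hence, uniformly in $\sigma\le\tau$,
\[
\int_0^{1-\tau}\mE\|v(s+\sigma)-v(s)\|^2ds\le V_0\tau^2+o(1).
\]
Now take $\tilde v=\bar v$ in \eqref{energy}. The indices are exchangeable, so
\[
\tau\,\mE J(s,\tau)\le\tfrac12\mE\|v(s)-\bar v\|^2+o(1)\le\frac1{2\tau}\int_0^\tau\mE\|v(s+\sigma)-v(s)\|^2d\sigma+o(1).
\]
Integrating over $s$ finishes the proof.
\end{proof}

The last two lemmas of this section relate $d_m$ to overfitting and to consistency. By the \emph{hinge case} we mean the setting of Theorem \ref{thm:other}(i), with a fixed $q$.

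\begin{lemma}\label{lem:overfit}
For the logistic loss, $\mE\,\Ez(\ow_T)\le\mcE(f_\rho)-c\,d_m+o(1)$, where $c>0$ depends only on $B$. In the hinge case, $\mE\,\Ez(\ow_T)\le1-2q(1-q)d_m+o(1)$.
\end{lemma}

\begin{proof}
For the logistic loss let $b_i=f_\rho(x_i)$, and in the hinge case let $b_i=0$. With $\zeta_i=-V'(y_i,b_i)$, both losses satisfy $V(y_i,b_i+a)\le V(y_i,b_i)-\zeta_ia+a^2/2$ for all $a$.

The vector $v'=\frac1m\sum_i[(I-H)\zeta]_i\phi_i$ satisfies $\la v',\phi_i\ra=(H\zeta)_i$ and $\|v'\|^2=\zeta^\top(H-H^2)\zeta/m\le1$. Apply \eqref{VI} on $[0,1]$, with $\tilde v=v^\circ+v'$ for the logistic loss and $\tilde v=v'$ in the hinge case. This gives
\[
\mE\,\Ez(\ow_T)\le\mE V(y_1,b_1)-\frac1{2m}\mE\,\zeta^\top H\zeta+o(1).
\]
Given the inputs, the $\zeta_i$ are independent, so $\mE\,\zeta^\top H\zeta\ge\mE\sum_iH_{ii}\operatorname{Var}(\zeta_i\mid x_i)$. The variance is $\rho(1|x_i)\rho(-1|x_i)\ge e^{-B}/4$ for the logistic loss, and $4q(1-q)$ in the hinge case.
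\end{proof}

\begin{lemma}\label{lem:suff}
For the logistic loss, and in the hinge case, $d_m\to0$ implies that SGM is consistent on $(0,1]$.
\end{lemma}

\begin{proof}
Add a ghost sample, and let $\sigma_1\ge\sigma_2\ge\dots$ be the eigenvalues of $(\la\phi_i,\phi_j\ra/m)_{i,j\le2m}$. By \eqref{lev}, leverage decreases when points are added. Hence $\mE\sum_j\sigma_j/(1+\sigma_j)\le2md_m$, and $\sigma_{\lfloor\delta m\rfloor+1}=o_P(1)$ for every $\delta$. Therefore the set
\[
U=\{(y_i\la v,\phi_i\ra)_{i\le2m}:\|v\|^2\le2V_0+1\}
\]
is $\delta$-thin, outside an event of vanishing probability that is invariant under exchanges. On that event replace $U$ by $\{0\}$. For $M\ge1$, apply Lemma \ref{lem:transfer} with $\chi(a)=\min(V(1,a),M)/M$, let $\delta\to0$, and use \eqref{train}. For $f=f_{\ow_{t(s)}}$ we get
\[
\mE\min\big(V(y,f(x)),M\big)\le\mcE(f_\rho)+o(1).
\]
Both labels have conditional probability at least some fixed $c>0$. Take $M=2/c$. At each $x$, the truncated conditional risk either equals the conditional risk or is at least $2$, while the minimal conditional risk is at most $1$. So the excess conditional risk of $f(x)$ is $o_P(1)$. By convexity, uniqueness of the minimizer and $|f_\rho|\le B$, this implies $f(x)-f_\rho(x)=o_P(1)$.
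\end{proof}

\section{The Limit Dynamics}

We now make \eqref{sketch} precise. Suppose that SGM is consistent on $(\theta,1]$. For $\tau=1/n<1-\theta$, with $n$ an integer, consider the randomized estimator $\sqrt{a_T}\,\bar v$, where the left endpoint $s$ is uniform on $(\theta,1-\tau)$. By \eqref{rep}, it is a kernel expansion at scale $1/a_T$, with coefficients $\bar\alpha_i$.

It is also consistent. Indeed, $\sqrt{a_T}\int_0^{s_t}v=s_t\ow_t$. Replacing $s_{t(s)}$ by $s$ changes this vector by $O(\max_t\eta_t/\sqrt{a_T})=o(1)$ in norm. So $\sqrt{a_T}\int_0^sv$ predicts $sf_\rho(x)+o_P(1)$ for each $s>\theta$. It remains to take differences and apply dominated convergence in $s$.

Similarly, $\ow_T$ is a consistent kernel expansion with coefficients $\int_0^1\alpha_i$. We choose $k\to\infty$ so slowly that Theorem \ref{thm:spikes} applies to each of these countably many estimators. By exchangeability we may take $\iota=1$. The vector
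\[
\Big(y_1,\ f_\rho(x_1),\ \gamma(x_1),\ \alpha_1(\cdot),\ f_{\ow_T}(x_1),\ \int_0^1V(y_1,u_1(s))\,ds\Big)
\]
takes values in $Y\times[-B,B]\times[0,\infty]\times\mathcal L\times[-\infty,\infty]\times[0,\infty]$. Here $\mathcal L$ is the set of $1$-Lipschitz functions on $[0,1]$ that vanish at $0$, with the uniform metric. This product is compact, so every subsequence has a further subsequence that converges in law.

\begin{pro}\label{pro:limit}
Every such limit $(y,b,\gamma,\alpha,\hat u,Z)$ has the following properties.

(1) Almost surely on $\{\gamma<\infty\}$, we have $\hat u=b+\gamma\int_0^1\alpha$, and $-\dot\alpha(s)\in\partial V(y,b+\gamma\alpha(s))$ for almost every $s\in(\theta,1)$.

(2) Almost surely on $\{\gamma=\infty\}$, we have $\int_0^1\alpha=0$.

(3) $\mE[b\,\alpha(s)]=0$ for all $s\in[0,1]$.

(4) $\mE Z\le V_0$ and $\mE\gamma\le\limsup\mcN(1/a_T)/m$.

(5) For the logistic loss, $\mP(y=1\mid b,\gamma)=1/(1+e^{-b})$. In the setting of Theorem \ref{thm:other}, $y$ is independent of $\gamma$.
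\end{pro}

\begin{proof}
The formula for $\hat u$ and statement (2) follow from Theorem \ref{thm:spikes} applied to $\ow_T$.

For the inclusion in (1), fix $a\in\mR$ and set $Q(y,u,r)=V(y,u)-r(a-u)-V(y,a)$. By convexity, $Q(y_1,u_1,r_1)\le0$ at all times. Averaging over $[s,s+\tau]$ and using Jensen's inequality gives $Q(y_1,\bar u_1,\bar r_1)\le J(s,\tau)$. For $|r|\le1$, the function $Q$ is $2$-Lipschitz in $u$. So on $\{\gamma(x_1)<M\}$, Theorem \ref{thm:spikes}(i) lets us replace $\bar u_1$ by $f_\rho(x_1)+\gamma(x_1)\bar\alpha_1$, at a cost $o_P(1)$. By Lemma \ref{lem:osc}, the limit satisfies
\[
\mE\Big[\one\{\gamma<M\}\int_\theta^{1-\tau}\min\Big\{1,\ Q\Big(y,\,b+\gamma\bar\alpha,\,\frac{\alpha(s+\tau)-\alpha(s)}\tau\Big)_+\Big\}\,ds\Big]\le V_0\tau,
\]
because the expression in brackets is bounded and lower semicontinuous. Let $\tau=1/n\to0$ and apply Fatou's lemma, and then let $M\to\infty$. On $\{\gamma<\infty\}$ we get $Q(y,b+\gamma\alpha(s),\dot\alpha(s))\le0$ for almost every $s\in(\theta,1)$. Taking all rational $a$ gives the inclusion.

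For (3), we use Assumption \ref{as:approx} and \eqref{rep}:
\[
\mE[f_\rho(x_1)\alpha_1(s)]=\mE\Big\la\frac1m\sum_i\alpha_i(s)\phi_i,v^\circ\Big\ra+o(1)=\mE\la v(s),v^\circ\ra+o(1)\to0 .
\]
Statement (4) follows by Fatou's lemma from $\int_0^1F\le V_0+o(1)$ and from the last bound in \eqref{levbounds}. Finally, $\gamma(x_1)$ is independent of $y_1$ given $x_1$. So (5) holds for each $m$, and it passes to the limit by testing against continuous functions.
\end{proof}

For the logistic and hinge losses $y_1r_1\ge0$, so $y\alpha$ is nonnegative and nondecreasing. For these losses, (2) therefore says that $\alpha\equiv0$ on $\{\gamma=\infty\}$.

We also record one consequence. If $\gamma=0$ almost surely, then (1) gives $f_{\ow_T}(x_1)-f_\rho(x_1)=o_P(1)$ along the subsequence. Since $V\ge0$ and $V(y,f_\rho(x))$ is bounded, this and \eqref{train} give
\begin{equation}\label{noover}
\gamma=0\ \text{a.s.}\quad\Longrightarrow\quad\mE\,\Ez(\ow_T)-\mcE(f_\rho)\to0\ \text{ along the subsequence.}
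\end{equation}

\section{Proofs for the Logistic Loss}

For the logistic loss, the inclusion in Proposition \ref{pro:limit} is the equation
\begin{equation}\label{ode}
\dot\alpha=\frac y{1+e^{y(b+\gamma\alpha)}} .
\end{equation}
The next lemma shows that a spike favors the more common label.

\begin{lemma}\label{lem:drift}
Fix $b\ne0$ and $\gamma\in(0,\infty)$, and let $\mP(y=1)=q=1/(1+e^{-b})$.

(i) If $\alpha^0$ solves \eqref{ode} with $\alpha^0(0)=0$, then $b\,\mE\alpha^0(s)\ge0$ for $s\geq0$, and $b\,\mE\alpha^0(s)\to\infty$ as $s\to\infty$.

(ii) If $\alpha=y/(1+e^{y(b+\gamma\alpha)})$, then $b\,\mE\alpha>0$.

\noindent For $\gamma=0$ both expectations vanish.
\end{lemma}

\begin{proof}
The case $\gamma=0$ is immediate. By symmetry we may assume $q>1/2$.

(i) Let $D_\pm=\gamma|\alpha^0(s)|$ for $y=\pm1$. Integrating \eqref{ode} gives $D_\pm+e^{\pm b}(e^{D_\pm}-1)=\gamma s$. Put $P_+=qD_+$ and $P_-=(1-q)D_-$. Multiplying by $q(1-q)$ and expanding the exponential,
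\[
P_++\sum_{n\ge2}\frac{P_+^n}{n!\,q^{n-2}}=q(1-q)\gamma s=P_-+\sum_{n\ge2}\frac{P_-^n}{n!\,(1-q)^{n-2}} .
\]
Since $q>1-q$, we get $\gamma\,\mE\alpha^0(s)=P_+-P_-\ge0$. As $s\to\infty$, $D_\pm=\log s+O(1)$. Hence $P_+-P_-=(2q-1)\log s+O(1)$.

(ii) Write the two values of $\alpha$ as $(1-q)/(1+t_+)$ and $-q/(1+t_-)$, with $t_\pm>0$. The equation becomes
\[
(1+t_+)\,q\log\Big(1+\frac{t_+}q\Big)=\gamma q(1-q)=(1+t_-)(1-q)\log\Big(1+\frac{t_-}{1-q}\Big).
\]
The function $(1+t)\,p\log(1+t/p)$ is strictly increasing in $t>0$ and in $p>0$. So $t_+<t_-$, which is the claim.
\end{proof}

\begin{lemma}\label{lem:analytic}
Let $|b|\le B$ and $\gamma\in[0,\infty)$. Let $\alpha$ solve \eqref{ode} on $[\theta,\infty)$, with $y\alpha(\theta)\ge0$. For each $s_*>\theta$, the function $\alpha$ extends holomorphically to the disc $|s-s_*|<(s_*-\theta)/(4B+8)$, where it satisfies $|\alpha(s)-\alpha(s_*)|\le4|s-s_*|$.
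\end{lemma}

\begin{proof}
If $\gamma=0$, then $\alpha$ is affine, with slope of modulus at most $1$. Otherwise let $\mu=y(b+\gamma\alpha)$ and $\mu_*=\mu(s_*)$. The function $\mu+e^\mu$ is affine in $s$ with slope $\gamma$, and $\mu(\theta)\ge-B$. Hence
\[
\gamma(s_*-\theta)\le\mu_*+e^{\mu_*}+B\le(B+2)(1+e^{\mu_*}).
\]
So on the disc, $t=\gamma(s-s_*)/(1+e^{\mu_*})$ satisfies $|t|<1/4$. For real $s$, the difference $\zeta=\mu-\mu_*$ is the unique real solution of
\[
\zeta+c\,(e^\zeta-1-\zeta)=t,\qquad c=e^{\mu_*}/(1+e^{\mu_*})\in(0,1).
\]
On the circle $|\zeta|=1$ we have $|c(e^\zeta-1-\zeta)-t|<e-2+1/4<1$. By Rouch\'e's theorem, the equation has exactly one root in the unit disc, and this root is simple. It is therefore holomorphic in $t$, real for real $t$, and zero at $t=0$. The Schwarz lemma gives $|\zeta|\le4|t|\le4\gamma|s-s_*|$. Finally, $\alpha(s)-\alpha(s_*)=y\zeta/\gamma$.
\end{proof}

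\begin{proof}[Proof of Theorem \ref{thm:law}]
Take any limit as in Proposition \ref{pro:limit}. By Assumption \ref{as:bias}, $b\ne0$ almost surely. Extend $\alpha$ to $s>1$, by \eqref{ode} if $\gamma<\infty$ and by zero if $\gamma=\infty$. Then $|\alpha(s)|\le s$.

The disc and the bound in Lemma \ref{lem:analytic} are deterministic. Hence $s\mapsto\mE[b\,\alpha(s)]$ is real analytic on $(\theta,\infty)$. It vanishes on $(\theta,1)$ by (3), so it vanishes for all $s>\theta$.

Let $\alpha^0$ solve \eqref{ode} from $\alpha^0(0)=0$, with $\alpha^0=0$ if $\gamma=\infty$. The right side of \eqref{ode} is nonincreasing in $\alpha$. So $|\alpha-\alpha^0|$ is nonincreasing on $[\theta,\infty)$, and is at most $2$. It follows that $\mE[b\,\alpha^0(s)]\le2B$ for all $s>\theta$. By (5) and Lemma \ref{lem:drift}(i), $\mE[b\,\alpha^0(s)\mid b,\gamma]$ is nonnegative, and tends to infinity on $\{0<\gamma<\infty\}$. Fatou's lemma now gives
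\begin{equation}\label{zeroinf}
\gamma\in\{0,\infty\}\quad\text{almost surely.}
\end{equation}

If $\gamma=0$, then $\hat u=b$ by (1). To treat $\gamma=\infty$, fix $L>0$. The set of times at which $y_1u_1\le L$ has length at most $(1+e^L)|\alpha_1(1)|$, and $y_1u_1\ge-V(y_1,u_1)$ at all times. Integrating over $[0,1]$ and passing to the limit,
\[
y\hat u\ge L\big(1-(1+e^L)|\alpha(1)|\big)-Z .
\]
Here $Z<\infty$ by (4), and $\alpha(1)=0$ when $\gamma=\infty$. Since $L$ is arbitrary, $y\hat u=+\infty$ in that case.

Thus the closed set $\{|\hat u-b|\ge\epsilon,\ V(y,\hat u)\ge\epsilon\}$ has probability zero under every subsequential limit. This proves \eqref{law}.

The Tikhonov estimator $\hat w$ equals $\frac1{\lambda m}\sum_i\alpha_i\Phi(x_i)$, with $\alpha_i=y_i/(1+e^{y_if_{\hat w}(x_i)})$. It satisfies $\lambda\|\hat w\|^2\le2\log2$. Choose $k$ as in Theorem \ref{thm:spikes}, and take a limit $(y,b,\gamma,\alpha,\hat u)$ of $(y_1,f_\rho(x_1),\gamma(x_1),\alpha_1,f_{\hat w}(x_1))$. Then $\alpha=y/(1+e^{y\hat u})$, and (5) holds as before. By Theorem \ref{thm:spikes}, $\hat u=b+\gamma\alpha$ if $\gamma<\infty$. If $\gamma=\infty$ then $\alpha=0$, that is, $y\hat u=+\infty$. Moreover $\mE[b\,\alpha]=\lim\lambda\,\mE\la\hat w,w^\circ\ra=0$. Lemma \ref{lem:drift}(ii) gives \eqref{zeroinf}, and we conclude in the same way.
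\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equiv}]
Assume (a). Every limit has $\mE\gamma<\infty$ by (4), so $\gamma=0$ by \eqref{zeroinf}. Then \eqref{noover} gives (c). Lemma \ref{lem:overfit} gives (c)$\Rightarrow$(d), and Lemma \ref{lem:suff} gives (d)$\Rightarrow$(b). Clearly (b) implies (a).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:onset}]
For these step-sizes and a fixed problem, Assumptions \ref{as:basic} and \ref{as:approx} hold for the run stopped at any $t^*$ with $a_{t^*}\to\infty$. If $\mcN(1/a_T)=o(m)$, then also $\mcN(1/a_{t^*})=o(m)$. Consistency follows from \eqref{levbounds} and Lemma \ref{lem:suff}.

Conversely, suppose that all these stopping rules are consistent, but that $\mcN(1/a_T)\ge\epsilon m$ along a subsequence. Along it, let $t^*$ be the first $t$ with $\mcN(1/a_t)\ge\epsilon m$. The function $a\mapsto\mcN(1/a)$ is $\kappa^2$-Lipschitz and tends to $0$ at $0$. So $a_{t^*}\ge\epsilon m/\kappa^2$ and $\mcN(1/a_{t^*})\le\epsilon m+\kappa^2$. The run stopped at $t^*$ is consistent on $(0,1]$, so Theorem \ref{thm:equiv} gives $d_m\to0$ for $\lambda=1/a_{t^*}$. But \eqref{levbounds} and Assumption \ref{as:spread} give $d_m\ge c^2\epsilon/(1+c\epsilon)$, a contradiction.
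\end{proof}

\section{Proofs for Other Loss Functions}

\begin{proof}[Proof of Theorem \ref{thm:other}]
(i) Sufficiency is Lemma \ref{lem:suff}. For necessity, choose one sequence $k$ that serves all rational $q\in(1/2,1)$. From any subsequence, extract a further one along which Proposition \ref{pro:limit} applies for all these $q$, with $\theta=0$ and $b=1$. The law of $\gamma$ does not depend on $q$, and $\gamma<\infty$ by (4).

If $y=-1$, then $\dot\alpha=-1$ as long as $\gamma|\alpha|<2$. Hence $\alpha(1)\le-\min(1,2/\gamma)$, where the minimum is $1$ for $\gamma=0$. If $y=1$ and $\gamma>0$, then $\dot\alpha=0$ almost everywhere on $\{\alpha>0\}$, so $\alpha\equiv0$. If $y=1$ and $\gamma=0$, then $\alpha(1)\le1$. By (3) and (5),
\[
0=\mE\alpha(1)\le(2q-1)\,\mP(\gamma=0)-(1-q)\,\mE\big[\min(1,2/\gamma)\one\{\gamma>0\}\big].
\]
Letting $q\downarrow1/2$ shows that $\gamma=0$ almost surely.

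By \eqref{noover}, $\mE\,\Ez(\ow_T)\to2(1-q)$ for each rational $q$. Lemma \ref{lem:overfit} then gives $2q(1-q)\limsup d_m\le2q-1$ along the subsequence. Letting $q\downarrow1/2$ again, we get $d_m\to0$.

(ii) Take a limit as in Proposition \ref{pro:limit}, with $\theta=0$. By (4), $\mE\gamma<\infty$. By (1), $\dot\alpha=-V'(y,b+\gamma\alpha)$ on $[0,1]$. Since $|\alpha(s)|\le s$,
\[
\frac{|\alpha(s)+sV'(y,b)|}{s^2}\le\frac\gamma2\sup V'',\qquad
\lim_{s\to0}\frac{\alpha(s)+sV'(y,b)}{s^2}=\frac\gamma2\,V'(y,b)V''(y,b).
\]
We have $\mE V'(y,b)=0$, and $\mE\alpha(s)=0$ by (3), because $b$ is a nonzero constant. Dominated convergence and (5) give $\mE\gamma\cdot\mE[V'(y,b)V''(y,b)]=0$. So $\gamma=0$ almost surely, and \eqref{noover} applies.
\end{proof}

\end{document}
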